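# Modes of κ-Lognormal Distributions and Processes: Exact Phase Diagram, Sharp Thresholds, and Exponential Growth

Claude

*Autonomous unpublished manuscript*

**Abstract.** The κ-lognormal distribution is a deformation of the lognormal whose density can have more than one peak. Hristopulos, Baxevani and Kaniadakis proved that it has at most three modes and left open whether three can occur. We show that the maximum is two, and we determine exactly which parameters give a bimodal density and which peak is higher. We then extend the analysis to the joint densities of κ-lognormal processes. In every dimension, the density is unimodal for all latent mean vectors if and only if the largest eigenvalue of the latent covariance matrix does not exceed an explicit critical variance. For stationary lattice processes with constant mean and nonnegative summable kernel, the same critical variance is the sharp threshold for the sum of the kernel. Finally, the bound of two modes per coordinate fails by an exponential factor. For every κ > 0, the maximum number of modes in dimension $N$ lies between $2^{N+\lfloor N/N_0\rfloor}$ and $6^N$, where $N_0$ is an absolute constant.

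**Index Terms.** κ-lognormal distribution, bimodality, number of modes, warped Gaussian process, mode predictor

## I. Introduction

Skewed positive data are often modeled as monotone transforms of Gaussian variables. Such a transform carries quantiles to quantiles, but its Jacobian can move the peaks of the density and create new ones. This matters in warped Gaussian process regression [3] whenever the most probable value is used as a prediction.

Hristopulos, Baxevani and Kaniadakis [1] used the κ-exponential [2] to define the κ-lognormal distribution and the associated stochastic process. Their Theorem 1 identifies the stationary points of the marginal probability density function (PDF) with the positive roots of a polynomial of degree six. Descartes' rule of signs allows up to five such roots, and hence three modes. A search over $10^6$ parameter triplets found only one or three roots, but five were not ruled out. The boundary of the bimodal region was not determined in [1], and the modes of the joint PDF were not studied.

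The closest classical results concern fatigue-life models. The case $\kappa=1/2$, $\mu=0$ is the Birnbaum–Saunders distribution [4], which is always unimodal [5]. For $\mu=0$, the logarithm of a κ-lognormal variable has the sinh-normal law, which is bimodal exactly when $\kappa\sigma>1$ [6]. Noncentral and multivariate versions of that law are described in [7] and [5]. Mode counts on the logarithmic scale do not transfer to the original scale, because of the Jacobian.

This paper strengthens Theorem 1 of [1] in three ways.

1. We exclude five roots and obtain the complete phase diagram of the marginal PDF (Theorem 1).
2. We find the sharp unimodality threshold in every dimension (Theorem 2), and for stationary processes with nonnegative kernel (Theorem 3).
3. We show that the maximum number of modes grows exponentially with the dimension, with base strictly larger than two (Theorem 4).

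The last effect resembles the fact that Gaussian mixtures can have more modes than components in dimensions above one [8], although the mechanism is different. We use two standard ideas of catastrophe theory, the cusp normal form and Maxwell's rule [9]. We also generate effective interactions by eliminating auxiliary variables, as in the decoration transformations of statistical mechanics [10].

Section II fixes the notation and studies the Jacobian. Sections III and IV present the results for marginal and joint PDFs, respectively. Section V applies them to prediction and to examples from [1], and Section VI lists open questions. The longer proofs are in the Appendices.

## II. Methodological Background

### A. Notation

1. Throughout, $\kappa>0$. The κ-logarithm is $\ln_\kappa(x)\triangleq(x^\kappa-x^{-\kappa})/(2\kappa)$. It is an increasing diffeomorphism of $(0,\infty)$ onto $\mathbb R$, with inverse $\exp_\kappa$.
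2. Vectors and matrices are in boldface. The vector of ones is $\mathbf 1$, the identity matrix is $\mathbf I$, and $\lambda_{\max}$ denotes the largest eigenvalue. Covariance matrices are positive definite.
3. A *κ-lognormal vector* has components $X_i=\exp_\kappa(Y_i)$, where the latent vector $\mathbf Y\in\mathbb R^N$ has the law $\mathcal N(\boldsymbol\mu,\mathbf C)$. For $N=1$ we write $\mu$ and $\sigma^2$ for the latent mean and variance.
4. A *mode* is a local maximum of the PDF. A PDF is *unimodal* if it has exactly one mode and *bimodal* if it has exactly two.

### B. The Log-Density in Latent Coordinates

Put $y=\ln_\kappa(x)$. The logarithm of the Jacobian $dy/dx$ is

$$
h(y)\triangleq\tfrac12\ln(1+\kappa^2y^2)-\kappa^{-1}\operatorname{arsinh}(\kappa y). \tag{1}
$$

The joint PDF therefore satisfies $\ln f_{\mathbf X}(\mathbf x)=L(\mathbf y)+\text{const}$, where

$$
L(\mathbf y)\triangleq\sum_{i=1}^N h(y_i)-\tfrac12(\mathbf y-\boldsymbol\mu)^\top\mathbf C^{-1}(\mathbf y-\boldsymbol\mu). \tag{2}
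$$

The modes and stationary points of $f_{\mathbf X}$ correspond bijectively to the local maxima and stationary points of $L$. Since $|h|$ grows at most logarithmically, $L$ tends to $-\infty$ at infinity. It thus attains a maximum on every nonempty closed set.

The bounded variable $w\triangleq\kappa y/\sqrt{1+\kappa^2y^2}\in(-1,1)$ simplifies the derivatives of $h$. We have $y=w/(\kappa\sqrt{1-w^2})$ and $dw/dy=\kappa(1-w^2)^{3/2}$, which give

$$
h'(y)=(\kappa w-1)\sqrt{1-w^2},\qquad h''(y)=q(w)\triangleq\kappa(1-w^2)(\kappa+w-2\kappa w^2). \tag{3}
$$

For $\kappa\le1$, the derivative $h'$ is negative everywhere. For $\kappa>1$ it has a single zero, where it passes from negative to positive values, at

$$
y^\circ\triangleq\frac1{\kappa\sqrt{\kappa^2-1}} .
$$

**Proposition 1 (Curvature of the log-Jacobian).** There are points $y_a<0<y_c<y_b\le\infty$, with $y_b$ finite exactly when $\kappa>1$, that have the following properties.

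1. The function $h''$ is positive on $(y_a,y_b)$ and tends to zero at both ends of this interval. It is negative for $y<y_a$ and for $y>y_b$.
2. We have $h'''>0$ on $(y_a,y_c)$, $h'''<0$ on $(y_c,y_b)$, and $h^{(4)}(y_c)<0$.
3. If $\kappa>1$, then $y_c<y^\circ<y_b$. In particular, $h'(y_c)<0$ for every $\kappa>0$.

The point $y_c$ corresponds to the smallest positive root $w_c$ of

$$
8\kappa w^3-3w^2-6\kappa w+1=0. \tag{4}
$$

*Proof.* The quadratic $\kappa+w-2\kappa w^2$ takes the values $-\kappa-1$, $\kappa$ and $1-\kappa$ at $w=-1$, $0$ and $1$. Its roots therefore satisfy $-1<w_1<0<w_2$, with $w_2<1$ exactly when $\kappa>1$. Let $\bar w=\min(1,w_2)$, and let $y_a$ and $y_b$ correspond to $w_1$ and $\bar w$. This proves item 1.

All four roots of $q$ are real. By Rolle's theorem, the cubic $q'$ has a zero in each of the disjoint intervals $(-1,w_1)$, $(w_1,\bar w)$ and $[\bar w,\max(1,w_2)]$. For $\kappa=1$ the last interval is the double root $w=1$ of $q$. These three zeros are simple and there are no others. Hence $q$ has a single stationary point $w_c$ in $(w_1,\bar w)$, and it is a nondegenerate maximum. This proves item 2.

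The left side of (4) is $q'(w)/\kappa$. It is positive at $w=0$, so $w_c>0$. For $\kappa>1$ we have $q(1/\kappa)>0$ and $q'(1/\kappa)=-5\kappa(1-\kappa^{-2})<0$. Thus $w_c<1/\kappa<\bar w$, which proves item 3. ∎

**Definition 1 (Critical parameters).** The *critical variance* and the *critical mean* are

$$
\sigma_c^2\triangleq\frac1{\max h''}=\frac1{q(w_c)},\qquad \mu_c\triangleq y_c-\sigma_c^2h'(y_c)>0 .
$$

Both depend only on $\kappa$.

## III. Modes of the κ-Lognormal Distribution

### A. Exact Phase Diagram

For $N=1$ we have $\sigma^2L'(y)=\mu-m(y)$, where

$$
m(y)\triangleq y-\sigma^2h'(y)=\frac{w}{\kappa\sqrt{1-w^2}}+\sigma^2(1-\kappa w)\sqrt{1-w^2}. \tag{5}
$$

Let $\sigma>\sigma_c$. By Proposition 1, the quartic equation

$$
\kappa\sigma^2(1-w^2)(\kappa+w-2\kappa w^2)=1 \tag{6}
$$

has exactly two roots in $(-1,1)$, and both are simple. Let $y_L<y_c<y_R$ be the corresponding values of $y$, and define

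$$
\mu_-\triangleq m(y_R),\qquad \mu_+\triangleq m(y_L). \tag{7}
$$

These numbers depend only on $(\sigma,\kappa)$ and are expressible by radicals. The characteristic polynomial of [1] is

$$
p_1(z)=z^6-az^5+bz^4-2az^3+cz^2-az-1,
$$

with $z=x^\kappa$, $a=2\mu\kappa$, $b=1-4\kappa\sigma^2(\kappa-1)$ and $c=4\kappa\sigma^2(\kappa+1)-1$.

**Theorem 1 (Modes of the marginal PDF).** Let $\mu\in\mathbb R$ and $\sigma,\kappa>0$.

1. The polynomial $p_1$ has at most three positive roots, counted with multiplicity.
2. The PDF is bimodal if and only if
$$
\sigma>\sigma_c\quad\text{and}\quad\mu_-<\mu<\mu_+ .
$$
Otherwise it is unimodal. For $\sigma>\sigma_c$ the interval $(\mu_-,\mu_+)$ is nonempty. At its endpoints the PDF has one mode and one stationary inflection point.
3. In the bimodal case, one mode lies below $\exp_\kappa(y_L)$ and the other above $\exp_\kappa(y_R)$. There is a unique $\mu_0=\mu_0(\sigma,\kappa)\in(\mu_-,\mu_+)$ for which the peaks have equal height. The left peak is higher for $\mu<\mu_0$, and the right peak is higher for $\mu>\mu_0$.

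*Proof.* See Appendix A. ∎

### B. Dependence on the Variance

**Corollary 1 (Bimodal range of $\sigma$).** For fixed $\mu$ and $\kappa$, the set of $\sigma$ that give a bimodal PDF is as follows.

| Deformation | Latent mean | Bimodal values of $\sigma$ |
|---|---|---|
| $\kappa\le1$ | $\mu\le\mu_c$ | none |
| $\kappa\le1$ | $\mu>\mu_c$ | a bounded interval $(\sigma_1,\sigma_2)$ |
| $\kappa>1$ | $\mu\le\mu_c$ or $\mu>y^\circ$ | a half-line $(\sigma_1,\infty)$ |
| $\kappa>1$ | $\mu_c<\mu\le y^\circ$ | $(\sigma_1,\sigma_2)\cup(\sigma_3,\infty)$, with $\sigma_1<\sigma_2\le\sigma_3$ |

For $\kappa>1$ we have $\mu_c<y^\circ$. In the last row, $\sigma_2=\sigma_3$ exactly when $\mu=y^\circ$.

*Proof.* See Appendix A. ∎

**Remark 1 (On re-entrant bimodality).** In the last row, the second peak appears, disappears and appears again as the variance increases. Since $\mu_c>0$, the first row contains the unimodality of the Birnbaum–Saunders distribution as a special case.

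## IV. Modes of κ-Lognormal Stochastic Processes

A κ-lognormal process is the κ-exponential of a Gaussian process. Its finite-dimensional PDFs and its joint predictive PDFs are all described by (2). In the predictive case, $\boldsymbol\mu$ depends on the data and is generally not constant.

### A. Sharp Unimodality Thresholds

**Theorem 2 (Spectral criterion).** Let $\mathbf C$ be a covariance matrix of any size. The joint PDF is unimodal for every $\boldsymbol\mu$ if and only if

$$
\lambda_{\max}(\mathbf C)\le\sigma_c^2 .
$$

If this inequality holds, the mode is the only stationary point. If it fails, some $\boldsymbol\mu$ gives at least two global maxima.

*Proof.* See Appendix B. ∎

The converse in Theorem 2 allows all $N$ means to be tuned, whereas a stationary process has only one. For nonnegative kernels, which include the exponential and Matérn families, one parameter is enough.

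**Theorem 3 (Stationary processes).** Let the latent process on $\mathbb Z^d$ have constant mean $\mu$ and a stationary kernel $C_Y(\mathbf r)\ge0$ with

$$
0<S\triangleq\sum_{\mathbf r\in\mathbb Z^d}C_Y(\mathbf r)<\infty .
$$

1. If $S\le\sigma_c^2$, all finite-dimensional PDFs are unimodal for every $\mu$.
2. If $S>\sigma_c^2$, there is a nonempty open interval of means such that, for each $\mu$ in it, the joint PDF on $\{1,\dots,n\}^d$ has at least two modes for all sufficiently large $n$.

*Proof.* See Appendix B. ∎

**Remark 2 (On the role of correlations).** If $C_Y(\mathbf 0)\le\sigma_c^2<S$, the one-point PDFs are unimodal for every $\mu$. The additional modes in Theorem 3 are then due to the correlations alone.

### B. Number of Modes

By Theorem 1, a vector with independent components has at most $2^N$ modes. For $\kappa>1$, this count is reached at large variance whatever the correlations are.

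**Proposition 2 (Large variance).** Fix $\boldsymbol\mu$ and a positive definite matrix $\mathbf R$, and let $\mathbf C=\sigma^2\mathbf R$. For all sufficiently large $\sigma$, the joint PDF has

1. exactly $2^N$ modes if $\kappa>1$;
2. exactly one mode if $\kappa\le1$ and $\mathbf R$ has nonnegative entries.

*Proof.* See Appendix C. ∎

These facts suggest $2^N$ as a general upper bound. The next theorem shows that it is false.

**Theorem 4 (Maximum number of modes).** Let $M_N(\kappa)$ be the supremum of the number of modes over all $\boldsymbol\mu$ and $\mathbf C$ in dimension $N$. There is an absolute constant $N_0$ such that, for all $\kappa>0$ and $N\ge1$,

$$
2^{\,N+\lfloor N/N_0\rfloor}\le M_N(\kappa)\le6^N. \tag{8}
$$

The upper bound also holds for the number of stationary points. The lower bound can be realized with $(\boldsymbol\mu,\mathbf C)$ arbitrarily close to $(\mu_c\mathbf 1,\sigma_c^2\mathbf I)$. Moreover, the following limit exists and satisfies

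$$
2<2^{1+1/N_0}\le\lim_{N\to\infty}M_N(\kappa)^{1/N}\le6 .
$$

*Proof.* See Appendix D. ∎

The lower bound is also realized in regression with a stationary model.

**Corollary 2 (Predictive PDFs).** For all $\kappa>0$ and $N\ge1$, there are a stationary κ-lognormal process on $\mathbb Z$, a noise-free sample of size $N$, and $N$ prediction times whose joint predictive PDF has at least $2^{N+\lfloor N/N_0\rfloor}$ modes.

*Proof.* Take $(\boldsymbol\mu,\mathbf C)$ from Theorem 4, with all entries of $\mathbf C-\sigma_c^2\mathbf I$ at most $\delta$ in absolute value. Put $\sigma^2=\sigma_c^2+2\delta$ and $d_i=\sigma\sqrt{\sigma^2-C_{ii}}>0$. For $1\le i\le N$, use the prediction times $s_i=2^i$ and the sampling times $s_i'=2^{N+i}$.

The positive differences of powers of two are all distinct. We can therefore define an even kernel by

$$
C_Y(0)=\sigma^2,\qquad C_Y(s_i-s_j)=C_{ij}\ \ (i\ne j),\qquad C_Y(\pm(s_i'-s_i))=d_i,
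$$

and by zero at all other lags. For small $\delta$ we have $\sum_{r\ne0}|C_Y(r)|<C_Y(0)$, so the kernel is positive definite.

Take the latent mean to be zero. The sampled latent values $y_i'$ have covariance matrix $\sigma^2\mathbf I$, and their cross-covariance with the predicted values is $\operatorname{diag}(d_i)$. The conditional covariance is thus $\mathbf C$, and the conditional means are $d_iy_i'/\sigma^2$. It remains to choose $y_i'=\sigma^2\mu_i/d_i$. ∎

## V. Applications

### A. The Mode Predictor

The mode predictor of [1] maximizes a κ-lognormal PDF whose parameters are the posterior mean $\mu_*$ and variance $\sigma_*^2$.

If $\sigma_*\le\sigma_c$, the function $m$ is strictly increasing. The predictor then equals $\exp_\kappa(m^{-1}(\mu_*))$ and is continuous in $\mu_*$. If $\sigma_*>\sigma_c$, Theorem 1 shows that it has exactly one jump, at $\mu_*=\mu_0(\sigma_*,\kappa)$. In that case no data can produce a prediction between $\exp_\kappa(y_L)$ and $\exp_\kappa(y_R)$.

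Conditioning decreases a Gaussian covariance matrix in the positive semidefinite order. By Theorem 2, a prior covariance with $\lambda_{\max}\le\sigma_c^2$ therefore guarantees a unique joint predictive mode for every dataset.

### B. Numerical Illustrations

Equation (4) and Definition 1 give the following rounded values.

| $\kappa$ | $w_c$ | $\sigma_c$ | $\mu_c$ |
|---|---|---|---|
| $0.556$ | $0.262$ | $1.614$ | $2.635$ |
| $1$ | $(\sqrt{57}-5)/16$ | $0.962$ | $0.930$ |
| $3$ | $0.055$ | $0.332$ | $0.110$ |

*a) Bimodal examples:* For $(\sigma,\kappa)=(1,3)$, equations (5)–(7) give $(\mu_-,\mu_+)\approx(-0.46,\,2.00)$. For $(\sigma,\kappa)=(3,\,0.8)$ they give approximately $(3.53,\,10.34)$. This accounts for the bimodality observed in [1] at $\mu=1$ and $\mu=4$, respectively.

*b) Berea permeability:* The marginal fit in [1] has $\kappa\approx0.556$ and $\sigma\approx1.35<\sigma_c$, so it stays unimodal under any change of $\mu$.

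*c) Exponential kernel:* For $C_Y(r)=\sigma^2\rho^{|r|}$ on $\mathbb Z$, with $0<\rho<1$, the criterion of Theorem 3 reads $\sigma^2(1+\rho)/(1-\rho)\le\sigma_c^2$. With $\kappa=0.556$ and $\sigma=1.35$, it fails once $\rho$ exceeds about $0.18$.

## VI. Conclusion

The κ-lognormal PDF has at most two modes, and its bimodal region is determined by one quartic equation. The same critical variance governs unimodality in every dimension. Arbitrarily close to this threshold, correlations can produce exponentially more modes than independent components can. Two questions remain open.

*a) Exact growth rate:* The two bounds in (8) do not match. We have not optimized or computed $N_0$, and the construction gives a large value. The limit in Theorem 4 and the smallest $N$ with $M_N(\kappa)>2^N$ are not determined here.

*b) Oscillating kernels:* Theorem 2 covers all covariance matrices, but the constant-mean converse in Theorem 3 uses $C_Y\ge0$. For kernels that change sign, does that converse hold with $S$ replaced by the maximum of the spectral density?

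## Appendix A. Determining the Marginal Phase Diagram

*Proof of Theorem 1.*

*a) Number of roots:* In terms of $z=x^\kappa$,

$$
y=\frac{z^2-1}{2\kappa z},\qquad w=\frac{z^2-1}{z^2+1},\qquad \sqrt{1-w^2}=\frac{2z}{z^2+1}.
$$

Substitution in (5) gives

$$
2\kappa z(1+z^2)^2\,[m(y)-\mu]=(z^2-1-2\kappa\mu z)(1+z^2)^2+4\kappa\sigma^2z^2\left[(1-\kappa)z^2+1+\kappa\right]=p_1(z).
$$

Thus the positive roots of $p_1$ and the real zeros of $m-\mu$ correspond, with equal multiplicities.

By Proposition 1, the derivative $m'=1-\sigma^2h''$ has no zero if $\sigma<\sigma_c$, one double zero if $\sigma=\sigma_c$, and two simple zeros if $\sigma>\sigma_c$. By Rolle's theorem, $m-\mu$ has at most three zeros counted with multiplicity.

*b) Number of modes:* Since $h'$ is bounded, $m(y)\to\pm\infty$ as $y\to\pm\infty$. If $\sigma\le\sigma_c$, then $m$ is strictly increasing, so $L'=(\mu-m)/\sigma^2$ has one zero. This zero is the mode.

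If $\sigma>\sigma_c$, then $m$ increases strictly to $\mu_+$ on $(-\infty,y_L]$, decreases strictly to $\mu_-$ on $[y_L,y_R]$, and increases strictly afterwards. There are three cases.

- For $\mu_-<\mu<\mu_+$, the function $L'$ has three simple zeros $y_1<y_L<y_2<y_R<y_3$. They are a maximum, a minimum and a maximum.
- For $\mu\notin[\mu_-,\mu_+]$, it has one zero, which is a maximum.
- For $\mu=\mu_\pm$, it has one simple zero, which is a maximum, and one double zero, which is a stationary inflection point.

*c) Heights of the peaks:* Let $\Delta(\mu)=L(y_3)-L(y_1)$, which extends continuously to $[\mu_-,\mu_+]$. Since $y_1$ and $y_3$ are stationary points,

$$
\Delta'(\mu)=(y_3-y_1)/\sigma^2>0 .
$$

At $\mu=\mu_-$, the function $L$ decreases strictly from $y_1$ to $y_3=y_R$, so $\Delta<0$. At $\mu=\mu_+$, it increases strictly from $y_1=y_L$ to $y_3$, so $\Delta>0$. Hence $\Delta$ has exactly one zero $\mu_0$. ∎

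*Proof of Corollary 1.* Regard $y_L$, $y_R$ and $\mu_\pm$ as smooth functions of $v=\sigma^2>\sigma_c^2$. As $v\downarrow\sigma_c^2$, both $y_L$ and $y_R$ tend to $y_c$, so $\mu_\pm\to\mu_c$. As $v\to\infty$, the point $y_R$ increases strictly to $y_b$. Because $m'$ vanishes at $y_L$ and $y_R$,

$$
\frac{d\mu_+}{dv}=-h'(y_L)>0,\qquad \frac{d\mu_-}{dv}=-h'(y_R).
$$

Also $\mu_+>y_c-vh'(y_c)$. Hence $\mu_+$ increases strictly from $\mu_c$ to $\infty$.

If $\kappa\le1$, then $h'<0$ and $\mu_->y_R\to\infty$. Thus $\mu_-$ also increases strictly from $\mu_c$ to $\infty$.

If $\kappa>1$, then $\mu_-$ increases strictly until $y_R=y^\circ$, where it takes the value $y^\circ$. It then decreases strictly. Its limit is $-\infty$, because $y_b<\infty$ and $h'(y_b)>0$.

Solving $\mu_-(v)<\mu<\mu_+(v)$ for $v$, and using $\mu_-<\mu_+$, gives the table. ∎

## Appendix B. Proof of the Unimodality Criteria

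*Proof of Theorem 2.* Up to an affine function, $L$ equals

$$
\sum_i\left[h(y_i)-\frac{y_i^2}{2\sigma_c^2}\right]-\tfrac12\mathbf y^\top\left(\mathbf C^{-1}-\sigma_c^{-2}\mathbf I\right)\mathbf y .
$$

Each bracket is strictly concave, since $h''\le\sigma_c^{-2}$ with equality only at $y_c$. If $\lambda_{\max}(\mathbf C)\le\sigma_c^2$, the last term is concave. Then $L$ is strictly concave and its maximum is its only stationary point.

For the converse we use a standard convex-duality argument. Suppose that $L$ has a unique global maximizer for every $\boldsymbol\mu$. Put $\mathbf p=\mathbf C^{-1}\boldsymbol\mu$ and

$$
U(\mathbf y)=\tfrac12\mathbf y^\top\mathbf C^{-1}\mathbf y-\sum_ih(y_i),\qquad U^*(\mathbf p)=\max_{\mathbf y}\left[\mathbf p^\top\mathbf y-U(\mathbf y)\right].
$$

The maximizer $\hat{\mathbf y}(\mathbf p)$ in this formula is that of $L$, and it stays bounded when $\mathbf p$ does. Danskin's theorem [11] states that a maximum of this form over a compact set is differentiable in $\mathbf p$ wherever the maximizer is unique, with gradient equal to the maximizer. Thus $\nabla U^*(\mathbf p)=\hat{\mathbf y}(\mathbf p)$ for all $\mathbf p$.

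For $\mathbf p\ne\mathbf 0$, the choice $\mathbf y=y_c\mathbf 1+\mathbf p/|\mathbf p|$ shows that

$$
U^*(\mathbf p)-y_c\mathbf 1^\top\mathbf p\ \ge\ |\mathbf p|-\max_{|\mathbf y-y_c\mathbf 1|\le1}U(\mathbf y).
$$

The left side therefore has a minimizer $\mathbf p$, and there $\hat{\mathbf y}(\mathbf p)=y_c\mathbf 1$. The Hessian of $L$ at this maximum is $\sigma_c^{-2}\mathbf I-\mathbf C^{-1}$. It must be negative semidefinite, so $\lambda_{\max}(\mathbf C)\le\sigma_c^2$. ∎

*Proof of Theorem 3.* The spectral density is continuous, nonnegative and not identically zero. A nonzero trigonometric polynomial cannot vanish on an open set, so every finite covariance matrix $\mathbf C$ is positive definite. Its row sums $S_i$ lie in $[0,S]$, and hence $\lambda_{\max}(\mathbf C)\le S$. Item 1 now follows from Theorem 2.

Let $S>\sigma_c^2$. In the rest of the proof, $m$, $y_L$, $y_R$, $\mu_\pm$ and $\mu_0$ refer to the marginal problem with variance $S$. Its log-density is

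$$
\ell(y)=h(y)-\frac{(y-\mu)^2}{2S}.
$$

We will trap one mode in an orthant and show that the global maximum lies outside it.

*a) Choice of the mean:* Put $\theta=y_R$ if $h'(y_R)\le0$. Otherwise $\kappa>1$ and $y_c<y^\circ<y_R$, and we put $\theta=y^\circ$. The function $h'$ increases on $(y_a,y_b)$, and for $\kappa>1$ it is positive beyond $y^\circ<y_b$. In both cases, therefore,

$$
h'(\theta)\le0,\qquad h'(y)\ge h'(\theta)\quad\text{for all }y\ge\theta. \tag{9}
$$

We claim that $\mu_-\le m(\theta)<\mu_0$. This is immediate if $\theta=y_R$.

If $\theta=y^\circ$, then $m(\theta)=y^\circ\in(\mu_-,\mu_+)$. For $t>0$ we have $|y^\circ-t|<y^\circ+t$, and $dw/dy$ decreases strictly with $|y|$. Since $w(y^\circ)=1/\kappa$, equation (3) gives

$$
-h'(y^\circ-t)=\frac{\kappa\,[w(y^\circ)-w(y^\circ-t)]}{\sqrt{1+\kappa^2(y^\circ-t)^2}}>\frac{\kappa\,[w(y^\circ+t)-w(y^\circ)]}{\sqrt{1+\kappa^2(y^\circ+t)^2}}=h'(y^\circ+t).
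$$

Integration yields $h(y^\circ-t)>h(y^\circ+t)$. For $\mu=y^\circ$, reflecting the right mode about $y^\circ$ thus increases $\ell$ strictly. The left peak is then higher, so $y^\circ<\mu_0$. This proves the claim.

Fix any $\mu\in(m(\theta),\mu_0)$. By Theorem 1, $\ell$ has a unique global maximizer $\hat y$, and $\hat y<y_L<\theta$. Consequently,

$$
\ell_\theta\triangleq\max_{y\ge\theta}\ell(y)<\ell(\hat y).
$$

*b) A mode inside an orthant:* Let $N=n^d$, and let $\mathbf y^*$ maximize $L$ on $O=[\theta,\infty)^N$. Put $\mathbf e=\mathbf C\nabla L(\mathbf y^*)$. For each $i$ with $y_i^*=\theta$, the inequalities (9) and $C_{ij}\ge0$ give

$$
e_i=\sum_jC_{ij}h'(y_j^*)+\mu-\theta\ \ge\ Sh'(\theta)+\mu-\theta=\mu-m(\theta)>0 .
$$

If such an index existed, we would have $\nabla L(\mathbf y^*)\ne\mathbf 0$. A small step along $\mathbf e$ would stay in $O$, and it would increase $L$ at the rate $\nabla L^\top\mathbf C\nabla L>0$. This is impossible. Hence $\mathbf y^*$ is interior to $O$ and is a mode.

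Since $\mathbf C^{-1}-S^{-1}\mathbf I$ is positive semidefinite,

$$
L(\mathbf y^*)\le\sum_i\ell(y_i^*)\le N\ell_\theta. \tag{10}
$$

*c) A higher mode:* Put $\alpha=h'(\hat y)$, so that $\hat y=\mu+\alpha S$. Then

$$
L(\mu\mathbf 1+\alpha\mathbf C\mathbf 1)=\sum_i\left[h(\mu+\alpha S_i)-\tfrac12\alpha^2S_i\right].
$$

The summand is a Lipschitz function of $S_i$ and equals $\ell(\hat y)$ at $S_i=S$. Moreover,

$$
\frac1N\sum_i(S-S_i)=\sum_{\mathbf r}C_Y(\mathbf r)\,\pi_n(\mathbf r),
$$

where $\pi_n(\mathbf r)$ is the fraction of sites that leave the cube under translation by $\mathbf r$. This sum tends to zero by dominated convergence.

Hence $\max L\ge N[\ell(\hat y)-o(1)]$, which exceeds the bound (10) for large $n$. A global maximizer is then a second mode. ∎

## Appendix C. Proof of the Large-Variance Mode Count

*Proof of Proposition 2.* At a stationary point, $\mathbf y-\boldsymbol\mu=\sigma^2\mathbf R\mathbf v$ with $v_i=h'(y_i)$. Therefore

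$$
\sigma^2\mathbf v^\top\mathbf R\mathbf v=\sum_ih'(y_i)(y_i-\mu_i).
$$

Both $h'(y)$ and $yh'(y)$ are bounded, by (3). Thus $h'(y_i)=O(1/\sigma)$, uniformly over all stationary points.

*a) $\kappa>1$:* Choose $T>0$ such that $h''(y)<0$ for $|y|>T$. At a mode, the diagonal of the Hessian gives $h''(y_i)\le(\mathbf R^{-1})_{ii}/\sigma^2$. The only zero of $h'$ is $y^\circ$, and $h''(y^\circ)>0$. So $\max(|h'|,h'')$ has a positive minimum on $[-T,T]$.

For large $\sigma$, every mode therefore has $|y_i|>T$ for all $i$. This region is a union of $2^N$ convex sets, and $L$ is strictly concave on each. Hence there are at most $2^N$ modes.

By (1), $h(y)=(1\mp\kappa^{-1})\ln|y|+c_\pm+o(1)$ as $y\to\pm\infty$, with constants $c_\pm$. On each open orthant, after subtraction of a constant depending on $\sigma$, the function $L(\sigma\boldsymbol\xi)$ thus converges locally uniformly to

$$
\sum_i\left(1-\kappa^{-1}\operatorname{sign}\xi_i\right)\ln|\xi_i|-\tfrac12\boldsymbol\xi^\top\mathbf R^{-1}\boldsymbol\xi .
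$$

This limit is strictly concave and tends to $-\infty$ at the boundary of the orthant and at infinity. It has a strict maximum, so $L(\sigma\boldsymbol\xi)$ has a local maximum nearby for large $\sigma$. This gives $2^N$ modes.

*b) $\kappa\le1$:* Here all $v_i$ are negative, so $y_i<\mu_i$ at every stationary point. Since $|h'|$ is bounded away from zero on compact sets, $y_i<y_a$ for all $i$ when $\sigma$ is large. The function $L$ is strictly concave on $(-\infty,y_a)^N$, so the mode is unique. ∎

## Appendix D. Proof of the Bounds on the Number of Modes

This appendix proves Theorem 4. For the lower bound we first construct a quartic polynomial with many local minima. We then recover it as a scaling limit of $-L$.

Call a compact set $B$ a *well* of a continuous function $F$ if all minimizers of $F$ over $B$ are interior points. Equivalently, $\min_BF<\min_{\partial B}F$. We use four elementary properties.

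- **(W1)** Disjoint wells contain distinct local minima.
- **(W2)** A well remains a well under perturbations that are uniformly small enough on it.
- **(W3)** A Cartesian product of wells is a well of the sum of the functions, taken in separate variables.
- **(W4)** Let $g$ and $P\ge0$ be continuous on $B$, and let $Z=\{P=0\}$ be nonempty. If all minimizers of $g$ over $Z$ are interior to $B$, then $B$ is a well of $g+JP$ for all large $J$.

To see (W4), note that $g+JP\le\min_Zg$ at every minimizer of $g+JP$. As $J\to\infty$, every limit point of such minimizers lies in $Z$ and minimizes $g$ there. It therefore cannot lie on $\partial B$.

Call a polynomial *admissible* if, up to an additive constant, it has the form

$$
F(\boldsymbol\xi)=\tfrac14\sum_{i=1}^N\xi_i^4+\tfrac12\boldsymbol\xi^\top\mathbf A\boldsymbol\xi+\mathbf p^\top\boldsymbol\xi, \tag{11}
$$

where $\mathbf A$ is any real symmetric matrix and $\mathbf p\in\mathbb R^N$.

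**Lemma 1 (Scaling limit at the critical point).** Suppose that an admissible polynomial in $N$ variables has $K$ disjoint wells. Then there are parameters $(\boldsymbol\mu,\mathbf C)$, arbitrarily close to $(\mu_c\mathbf 1,\sigma_c^2\mathbf I)$, for which the joint PDF has at least $K$ modes.

*Proof.* By Proposition 1, $h'''(y_c)=0$ and $\beta\triangleq-h^{(4)}(y_c)/6>0$. Uniformly for bounded $\xi$,

$$
h(y_c+\varepsilon\xi)=h(y_c)+\varepsilon h'(y_c)\xi+\frac{\varepsilon^2\xi^2}{2\sigma_c^2}-\frac{\beta\varepsilon^4\xi^4}{4}+O(\varepsilon^5).
$$

For small $\varepsilon>0$, define

$$
\mathbf C^{-1}=\sigma_c^{-2}\mathbf I+\beta\varepsilon^2\mathbf A,\qquad \boldsymbol\mu=y_c\mathbf 1-\mathbf C\left[h'(y_c)\mathbf 1+\beta\varepsilon^3\mathbf p\right].
$$

Then $\mathbf C$ is positive definite, and $(\boldsymbol\mu,\mathbf C)\to(\mu_c\mathbf 1,\sigma_c^2\mathbf I)$ as $\varepsilon\to0$. Substitution in (2) gives

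$$
\frac{L(y_c\mathbf 1)-L(y_c\mathbf 1+\varepsilon\boldsymbol\xi)}{\beta\varepsilon^4}=F(\boldsymbol\xi)+O(\varepsilon),
$$

uniformly on compact sets. Now apply (W2) and (W1). ∎

**Lemma 2 (A quartic with many wells).** For some $N_0$, there is an admissible polynomial in $N_0$ variables with at least $2^{N_0+1}$ disjoint wells.

*Proof.* Three variables will be confined near a circle. Each of the remaining variables keeps both of its two stable states, and together they create twenty wells along the circle. The three variables then contribute a factor of twenty instead of eight.

*a) A double well in a weak field:* Let

$$
V(s;\tau)=\tfrac14s^4-\tfrac12s^2-\tau s,\qquad |\tau|\le\tfrac15 .
$$

On each of the intervals $I_+=[2/3,4/3]$ and $I_-=-I_+$, the function $V(\cdot\,;\tau)$ is strictly convex. The expression $s^3-s$ is odd and equals $-10/27$ and $28/27$ at the endpoints of $I_+$. Hence $V$ has a unique minimizer $r_\pm(\tau)$ over $I_\pm$, and it is an interior point.

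Write the two minimum values as

$$
V(r_\pm(\tau);\tau)=E_0(\tau)\pm E_1(\tau).
$$

Both $E_0$ and $E_1$ are smooth and bounded, and $E_0'=-(r_++r_-)/2$.

The three roots of $s^3-s-\tau$ sum to zero. So $\psi=r_++r_-$ is minus the third root, and it solves $\psi=\tau+\psi^3$ with $\psi(0)=0$. Lagrange inversion gives

$$
\psi(\tau)=\sum_{j\ge0}\frac1{2j+1}\binom{3j}{j}\tau^{2j+1},
$$

with radius of convergence $2/(3\sqrt3)>1/5$. It follows that

$$
E_0(\tau)=-\tfrac14-\sum_{j\ge1}\gamma_j\tau^{2j},\qquad \gamma_j>0\ \text{ for every }j. \tag{12}
$$

*b) Twenty minima on a circle:* For $\mathbf u\in\mathbb R^2$ with $|\mathbf u|\le2$, define

$$
\tau_k(\mathbf u)=\frac1{10}\left(u_1\cos\frac{\pi k}{10}+u_2\sin\frac{\pi k}{10}\right),\qquad g(\mathbf u)=\sum_{k=1}^{10}E_0(\tau_k(\mathbf u)).
$$

Let $\varphi$ be the polar angle of $\mathbf u$. Expanding the cosine in exponentials gives

$$
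\sum_{k=1}^{10}\cos^{2j}\!\left(\varphi-\frac{\pi k}{10}\right)=\frac{10}{4^j}\sum_{l\in\mathbb Z,\ |l|\le j/10}\binom{2j}{j+10l}\cos(20l\varphi).
$$

For every $j$, this sum is maximal at the multiples of $\pi/10$. For $j=10$ it is maximal only there. By (12), the minimum of $g$ on the unit circle is attained exactly at these twenty angles.

Consider the twenty disjoint annular sectors

$$
D_l=\left\{\tfrac12\le|\mathbf u|\le\tfrac32,\ \ \left|\varphi-\tfrac{\pi l}{10}\right|\le\tfrac{\pi}{30}\right\},\qquad l=1,\dots,20 .
$$

By (W4), we can fix $J_1>0$ such that all of them are wells of $g(\mathbf u)+J_1(|\mathbf u|^2-1)^2$.

*c) Realizing the circle with fourth powers:* For $\mathbf t\in\mathbb R^3$, use orthonormal coordinates $(\mathbf u,\zeta)$ with $\zeta=(t_1+t_2+t_3)/\sqrt3$. On the plane $\zeta=0$ we have the identity

$$
2(t_1^4+t_2^4+t_3^4)=(t_1^2+t_2^2+t_3^2)^2=|\mathbf u|^4 .
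$$

Define

$$
G(\mathbf t)=J_1\left[2(t_1^4+t_2^4+t_3^4)-2|\mathbf u|^2+1\right]+J_2\zeta^2 .
$$

On $\zeta=0$ this equals $J_1(|\mathbf u|^2-1)^2$. By (W4) again, we can fix $J_2$ such that the twenty sets $B_l=D_l\times\{|\zeta|\le1\}$ are wells of $G+g$.

*d) Adding the double wells:* Introduce $10n$ further variables $s_{kj}$, and set

$$
F(\mathbf t,\mathbf s)=nG(\mathbf t)+\sum_{k=1}^{10}\sum_{j=1}^nV\big(s_{kj};\tau_k(\mathbf u)\big).
$$

The formulas for $V$ and $\tau_k$ define $F$ as a polynomial on all of $\mathbb R^{10n+3}$. Since each $\tau_k$ is linear, the only terms of degree above two are the pure fourth powers. After the rescaling $\mathbf t'=(8nJ_1)^{1/4}\mathbf t$, the polynomial is admissible in $N_0=10n+3$ variables.

Choose signs $\nu_{kj}\in\{\pm1\}$, and put $T_k=\sum_j\nu_{kj}$. For fixed $\mathbf t\in B_l$, minimize $F$ over $s_{kj}\in I_{\nu_{kj}}$. By step a), the minimizer is unique and interior, and the minimum value is

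$$
n\left[G(\mathbf t)+g(\mathbf u)+\sum_{k=1}^{10}\frac{T_k}{n}\,E_1(\tau_k(\mathbf u))\right]. \tag{13}
$$

Call the signs *balanced* if $|T_k|\le10\sqrt n$ for all $k$. By Chebyshev's inequality, each of these ten conditions fails for at most $1/100$ of the sign choices. So at least $\frac9{10}\,2^{10n}$ choices are balanced.

For balanced signs, the sum in (13) is $O(n^{-1/2})$, uniformly in the signs and in $\mathbf t$. By (W2), we can fix $n$ so large that every $B_l$ is a well of (13) for every balanced choice. The sets

$$
B_l\times\prod_{k,j}I_{\nu_{kj}}
$$

are then pairwise disjoint wells of $F$. Their number is at least

$$
20\cdot\tfrac9{10}\cdot2^{10n}>2^{10n+4}=2^{N_0+1}.
$$

No step of the construction involves $\kappa$. ∎

*Proof of Theorem 4.*

*a) Lower bound:* Write $N=kN_0+r$ with $0\le r<N_0$. Add $k$ copies of the polynomial of Lemma 2 and $r$ copies of $V(\cdot\,;0)$, all in separate variables. The sum is admissible. By (W3), it has at least $2^{k(N_0+1)+r}=2^{N+k}$ disjoint wells. Lemma 1 gives the lower bound in (8), together with the statement about the parameters.

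*b) Upper bound:* Put $\mathbf v=\mathbf C^{-1}(\mathbf y-\boldsymbol\mu)$. At a stationary point,

$$
v_i=h'(y_i)=\frac{\kappa^2y_i}{1+\kappa^2y_i^2}-\frac1{\sqrt{1+\kappa^2y_i^2}} .
$$

Every stationary point therefore solves the system

$$
\left[(1+\kappa^2y_i^2)\,v_i-\kappa^2y_i\right]^2-(1+\kappa^2y_i^2)=0,\qquad i=1,\dots,N. \tag{14}
$$

Each equation has degree six in $\mathbf y$, with leading homogeneous part $\kappa^4y_i^4(\mathbf C^{-1}\mathbf y)_i^2$.

Suppose that all the leading parts vanish at $\mathbf y\in\mathbb C^N$. Then $\bar y_i(\mathbf C^{-1}\mathbf y)_i=0$ for every $i$. Summing gives $\bar{\mathbf y}^\top\mathbf C^{-1}\mathbf y=0$, so $\mathbf y=\mathbf 0$. The homogenization of (14) thus has no solution on the hyperplane at infinity.

A complex projective variety of positive dimension meets every hyperplane [12], so the solution set is finite. By Bézout's theorem [12], a finite intersection of $N$ hypersurfaces of degree six in projective $N$-space has at most $6^N$ points.

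*c) Existence of the limit:* A block-diagonal covariance matrix gives a product PDF, so $M_{N+N'}\ge M_NM_{N'}$. By Fekete's lemma for the superadditive sequence $\ln M_N$, the limit of $M_N^{1/N}$ exists. Its bounds follow from (8). ∎
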